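# A SHORT PROOF OF FINITE ELEMENT ERROR ESTIMATES FOR THE OPTIMAL CONTROL OF A VARIABLE-COEFFICIENT RIESZ-FRACTIONAL DIFFUSION EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a box-constrained optimal control problem for a Riesz-fractional diffusion equation of order $\alpha\in(1,2)$ on an interval, with $L^2$ data and a strictly positive diffusivity whose derivative is Lipschitz. For linear finite elements on sufficiently fine uniform meshes, Zhou, Wang and Zheng obtained errors of order $h^{1-2\epsilon}$ in $L^2$ and $h^{1/2-\epsilon}$ in $H^{\alpha/2}$. We give a short proof of their theorem, under the same assumptions and with $\epsilon=0$. It quotes no regularity or well-posedness theorem for fractional equations and no fractional-order interpolation error estimate. Its main tool is an averaging operator into the finite element space that increases the fractional energy by a factor of at most $1+2h$.

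**Key words** Riesz-fractional diffusion equation; variable coefficient; optimal control; finite element method; energy comparison; error estimate

**2010 MR Subject Classification** 35R11; 49M25; 65N30

## 1 Introduction

Let $\Omega=(0,1)$, $1<\alpha<2$ and $\gamma>0$. This paper concerns the control problem

$$\min_{u\in U_{\rm ad}}J(y,u):=\frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\gamma2\|u\|_{L^2(\Omega)}^2 \tag{1.1}$$

subject to

$$-D\big[K\,I^{2-\alpha}Dy\big]=f+u\ \text{ in }\Omega,\qquad y(0)=y(1)=0. \tag{1.2}$$

Here $D=\mathrm d/\mathrm dx$, the admissible set is $U_{\rm ad}=\{u\in L^2(\Omega):a\le u\le b\text{ a.e.}\}$ for real numbers $a\le b$, and

$$I^{2-\alpha}\psi(x)=\frac1{\Gamma(2-\alpha)}\int_0^1|x-t|^{1-\alpha}\psi(t)\,\mathrm dt$$

is the sum of the left and right fractional integrals. We assume that $K$ has a positive lower bound, that $K'$ is Lipschitz, and that $f,y_d\in L^2(\Omega)$.

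Following [4], Zhou, Wang and Zheng [14] divide (1.2) by $K$ and discretize the result by linear elements on a uniform mesh. Their main result, [14, Theorem 4.3], applies for small $h$. It bounds the $L^2$ errors of the state, adjoint state and control by $Ch^{1-2\epsilon}$, and the $H^{\alpha/2}$ errors of the state and adjoint state by $Ch^{1/2-\epsilon}$. The proof has the following ingredients:

(a) An $H^{\alpha/2+1/2-\epsilon}$ regularity theorem for the constant-coefficient equation is quoted from [5].

(b) Well-posedness of the state equation is quoted from [13], and a representation of the adjoint state from [12]. The terms of this representation, one of which is singular at the endpoints, are then estimated in a fractional Sobolev norm.

(c) An interpolation error estimate between fractional spaces is combined with a Gårding inequality, a duality argument and three auxiliary discrete problems.

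We prove the same theorem with $\epsilon=0$ (Theorem 4.2) by a more direct route. A mesh with $N$ elements has $N-1$ interior nodes. We cut $\Omega$ into $N-1$ equal cells and take the cell averages of a function as its nodal values. The resulting finite element function satisfies the boundary conditions, and its energy is at most $1+2h$ times the original energy. Expanding a square then gives the rate $h^{1/2}$ for the constant-coefficient equation, provided the solution lies in $H^1$. The same inequality, applied to the discrete solutions, supplies this $H^1$ bound. The variable coefficient is a compact perturbation, which we handle by one resolvent identity for both the state and the adjoint equation. Fractional regularity is not needed, and it follows afterwards (Corollary 3.4).

The closest antecedent is Savaré's method [10] of comparing a minimizer with a translated competitor. Borthagaray and Nochetto [2] adapted it to the fractional Laplacian on Lipschitz domains, using localized translations, second differences and Besov spaces. Their Theorem 1.1 and standard approximation theory also give our constant-coefficient estimate, so we do not claim that estimate as new. Our contribution is to place the competitor in the finite element space, which removes the need for both theories on an interval with a uniform mesh.

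The remaining ideas are classical. Quasi-interpolation by local averages goes back to Clément [3], and the dyadic summation is that of Bernstein's inverse theorem. The perturbation step is the usual one for equations of the second kind [7], followed by Aubin–Nitsche duality. The argument for the control is Hinze's [6]. Uniqueness rests on the weight $(x(1-x))^{\alpha/2-1}$, which plays the same role in [12].

Section 2 sets up the weak formulation. Section 3 analyzes the state and adjoint equations and the optimality system, and Section 4 proves the error estimates.

## 2 Preliminaries

Put $s=\alpha/2\in(1/2,1)$ and $I=I^{2-\alpha}$. Functions on $\Omega$ are extended by zero. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and norm, and $\hat v$ for the unitary Fourier transform. For $0<\theta<1$, the space $H^\theta(\Omega)$ is defined by the seminorm

$$|v|_{H^\theta(\Omega)}^2=\int_\Omega\int_\Omega\frac{|v(x)-v(t)|^2}{|x-t|^{1+2\theta}}\,\mathrm dx\,\mathrm dt .$$

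Let $V=H_0^s(\Omega)$ be the closure of $C_0^\infty(\Omega)$ in $H^s(\Omega)$. It contains $H_0^1(\Omega)$ continuously and densely. With $\kappa=-2\cos(\pi s)>0$, set

$$B(v,w)=\kappa\int_{\mathbb R}|\xi|^{2s}\,\hat v\,\overline{\hat w}\,\mathrm d\xi,\qquad |v|_s=B(v,v)^{1/2}.$$

We use two textbook facts. First, $|v|_s$, $\|v\|_{H^s(\Omega)}$ and $\|v\|_{H^s(\mathbb R)}$ are equivalent norms on $V$ (see [8, Chapter 3], together with the Poincaré inequality). We equip $V$ with the inner product $B$. Second, the Fourier transform of the Riesz kernel [11, Chapter V] gives

$$(I\psi,\chi)=\kappa\int_{\mathbb R}|\xi|^{2s-2}\,\hat\psi\,\overline{\hat\chi}\,\mathrm d\xi,\qquad\psi,\chi\in L^2(\Omega). \tag{2.1}$$

Thus $I$ is symmetric on $L^2(\Omega)$, and $B(v,w)=(IDv,Dw)$ for $v,w\in H_0^1(\Omega)$.

The hypothesis on the data is that of [14].

**Assumption A** $K\in W^1_\infty(\Omega)$, $K\ge K_*>0$, $K'$ is Lipschitz on $\Omega$, and $f,y_d\in L^2(\Omega)$.

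Constants $C$ may depend on $\alpha$, $\gamma$, $a$, $b$ and the data, but never on the mesh.

**Lemma 2.1** Under Assumption A, put $\beta=K'/K$. The operators $Mv=\beta\,IDv$ and $M^*w=-ID(\beta w)$ extend from $H_0^1(\Omega)$ to bounded maps $V\to L^2(\Omega)$, and $(Mv,w)=(v,M^*w)$ for $v,w\in V$.

**Proof** By (2.1), $ID$ has the symbol $\mathrm i\kappa\xi|\xi|^{2s-2}$. This symbol is purely imaginary, and its modulus is at most $\kappa(1+|\xi|^s)$ because $0<2s-1<s$. Hence $ID:V\to L^2(\Omega)$ is bounded and $(IDv,w)=-(v,IDw)$ on $V$.

The function $\beta$ is Lipschitz, so multiplication by $\beta$ preserves $H_0^1(\Omega)$, and

$$|(\beta w)(x)-(\beta w)(t)|\le C|w(x)-w(t)|+C|x-t|\,|w(t)|.$$

Inserting this in the double integral shows that multiplication by $\beta$ is bounded on $V$. Both assertions follow. □

Define the bounded bilinear form

$$A(v,w)=B(v,w)-(Mv,w)=B(v,w)-(v,M^*w),\qquad v,w\in V. \tag{2.2}$$

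This is the form used in [14], whose principal part is written out in the proof of Theorem 4.1 there. The product rule gives

$$A(v,Kw)=(K\,IDv,Dw),\qquad v,w\in H_0^1(\Omega), \tag{2.3}$$

and the weak form of (1.2) is $A(y,v)=((f+u)/K,v)$ for all $v\in V$.

The next identity is classical [9]. We include a proof.

**Lemma 2.2** The positive function $\omega(t)=(t(1-t))^{s-1}$ belongs to $L^2(\Omega)$, and $I\omega$ is constant on $\Omega$.

**Proof** The first claim holds because $s>1/2$. Fix $x\in\Omega$ and consider

$$\Phi(\zeta)=\zeta^{s-1}(\zeta-1)^{s-1}(\zeta-x)^{1-2s}$$

in the upper half-plane, with all arguments in $[0,\pi]$. Its singularities are integrable, and $\zeta\Phi(\zeta)\to1$ at infinity. Cauchy's theorem on a large half-disc gives $\int_{-R}^R\Phi(t)\,\mathrm dt\to-\mathrm i\pi$.

On the real axis, $\Phi$ is real outside $[0,1]$. It has argument $-s\pi$ on $(0,x)$ and $(s-1)\pi$ on $(x,1)$, and both angles have sine $-\sin(\pi s)$. Taking imaginary parts yields

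$$\int_0^1|x-t|^{1-2s}\omega(t)\,\mathrm dt=\frac{\pi}{\sin(\pi s)}.\qquad\square$$

For $h=1/N$, let $V_h\subset H_0^1(\Omega)$ consist of the continuous piecewise linear functions on the uniform mesh of size $h$ that vanish at $0$ and $1$. In particular, $V_1=\{0\}$. For $v_h\in V_h$ and an element $e$, the part of $|v_h|^2_{H^s(\Omega)}$ coming from $e\times e$ equals $c\,h^{2-2s}\|Dv_h\|^2_{L^2(e)}$ with $c=c(s)>0$. Summing over the elements gives the standard inverse inequality (cf. [1])

$$\|Dv_h\|\le Ch^{s-1}|v_h|_s,\qquad v_h\in V_h. \tag{2.4}$$

## 3 Analysis of the Control Problem

### 3.1 The Constant-Coefficient Equation

**Lemma 3.1** For $h=1/N\le1/2$ there is a linear map $\Pi_h:V\to V_h$ such that

$$|\Pi_hv|_s^2\le(1+2h)|v|_s^2\quad(v\in V),\qquad\|v-\Pi_hv\|\le6h\|Dv\|\quad(v\in H_0^1(\Omega)). \tag{3.1}$$

**Proof** Put $\ell=1/(N-1)$, so that $1\le\ell/h\le1+2h\le2$. For $j\in\mathbb Z$, let $Q_j=[(j-1)\ell,j\ell]$, and let $\varphi_j$ be the hat function of the grid $h\mathbb Z$ at the node $jh$. For $v\in L^2(\mathbb R)$ define

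$$\Pi_hv=\sum_{j\in\mathbb Z}c_j\varphi_j,\qquad c_j=\frac1\ell\int_{Q_j}v\,\mathrm dx.$$

The cells $Q_1,\dots,Q_{N-1}$ tile $[0,1]$. If $v$ vanishes outside $\Omega$, only $c_1,\dots,c_{N-1}$ can be nonzero, and so $\Pi_hv\in V_h$.

For $v\in L^2(\mathbb R)$, and for $v\in H^1(\mathbb R)$ in the second line, Jensen's inequality gives

$$\begin{aligned}
\|\Pi_hv\|^2&\le h\sum_jc_j^2\le\frac h\ell\|v\|^2\le\|v\|^2,\\
\|D\Pi_hv\|^2&=\frac1h\sum_j(c_{j+1}-c_j)^2\le\frac1{h\ell}\|v(\cdot+\ell)-v\|^2\le\frac\ell h\|Dv\|^2.
\end{aligned}\tag{3.2}$$

We interpolate these bounds without losing a constant. Minimizing pointwise in $\xi$ shows that

$$E_t(v):=\min_{w\in H^1(\mathbb R)}\big(\|v-w\|^2+t^2\|Dw\|^2\big)=\int_{\mathbb R}\frac{t^2\xi^2}{1+t^2\xi^2}|\hat v|^2\,\mathrm d\xi .$$

Therefore $\int_0^\infty t^{-1-2s}E_t(v)\,\mathrm dt$ is a fixed positive multiple of $|v|_s^2$. Using $\Pi_hw$ as a competitor for $\Pi_hv$, we obtain $E_t(\Pi_hv)\le(1+2h)E_t(v)$ from (3.2). Integration in $t$ proves the first inequality.

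For the second, let $x\in\Omega$ and $\varphi_j(x)\ne0$. Then $0\le j\le N$, so $jh\in Q_j$, and hence $Q_j\subset[x-3h,x+3h]$. Since $\Pi_hv(x)$ is a convex combination of the corresponding $c_j$,

$$|v(x)-\Pi_hv(x)|\le\int_{x-3h}^{x+3h}|Dv|\,\mathrm dt.$$

Young's convolution inequality completes the proof. □

For $g\in L^2(\Omega)$, let $Tg\in V$ and $T_hg\in V_h$ be the Riesz representatives

$$B(Tg,v)=(g,v)\quad(v\in V),\qquad B(T_hg,v_h)=(g,v_h)\quad(v_h\in V_h).$$

**Theorem 3.2** For every $g\in L^2(\Omega)$ and every $h=1/N$, we have $Tg\in H_0^1(\Omega)$ and

$$\|DTg\|\le C\|g\|,\qquad|(T-T_h)g|_s\le Ch^{1/2}\|g\|. \tag{3.3}$$

**Proof** Let $W$ be a subspace with $V_h\subset W\subset H_0^1(\Omega)$, and suppose that $z\in W$ satisfies $B(z,v)=(g,v)$ for all $v\in W$. Then $|z|_s^2=(g,z)\le\|g\|\,\|Dz\|$, and $T_hg$ is the $B$-orthogonal projection of $z$ onto $V_h$. By Lemma 3.1,

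$$\begin{aligned}
|z-T_hg|_s^2\le|z-\Pi_hz|_s^2&=|\Pi_hz|_s^2-|z|_s^2+2(g,z-\Pi_hz)\\
&\le14\,h\,\|g\|\,\|Dz\|.
\end{aligned}\tag{3.4}$$

The final bound also holds for $h=1$, since $T_1=0$.

We first apply (3.4) to the discrete solutions $z_k=T_{2^{-k}}g$, noting that $z_0=0$. For $0\le k<n$, the difference $z_{k+1}-z_k$ is the $B$-orthogonal projection of $z_n-z_k$ onto $V_{2^{-k-1}}$. Taking $W=V_{2^{-n}}$, $z=z_n$ and $h=2^{-k}$, we get

$$|z_{k+1}-z_k|_s^2\le|z_n-z_k|_s^2\le14\cdot2^{-k}\|g\|\,\|Dz_n\|.$$

By (2.4),

$$\|Dz_n\|\le\sum_{k=0}^{n-1}\|D(z_{k+1}-z_k)\|\le C\big(\|g\|\,\|Dz_n\|\big)^{1/2}\sum_{k=0}^\infty2^{-k(s-1/2)}.$$

The series converges because $s>1/2$. Hence $\|Dz_n\|\le C\|g\|$ uniformly in $n$.

A subsequence of $(z_n)$ converges weakly in $H_0^1(\Omega)$. Its limit $z$ satisfies $B(z,v)=(g,v)$ for $v$ in $\bigcup_kV_{2^{-k}}$, which is dense in $V$. Thus $z=Tg$, and the first estimate follows. The second is (3.4) with $W=H_0^1(\Omega)$ and $z=Tg$. □

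### 3.2 The State and Adjoint Equations

By (2.2), for all $v,w\in V$,

$$A(v,w)=B\big((\mathrm{Id}-TM)v,w\big)=B\big(v,(\mathrm{Id}-TM^*)w\big). \tag{3.5}$$

**Theorem 3.3** Under Assumption A, $\mathrm{Id}-TM$ and $\mathrm{Id}-TM^*$ are boundedly invertible on $V$.

**Proof** By Theorem 3.2, $TM$ is the norm limit of the finite-rank operators $T_hM$, so it is compact. By (3.5), the two operators in the statement are adjoint to each other in $V$. In view of the Fredholm alternative, it suffices to show that $v=TMv$ implies $v=0$.

Such a $v$ lies in $H_0^1(\Omega)$ by Theorem 3.2, and $A(v,\cdot)=0$. By (2.3), $K\,IDv$ is a constant $c$. Lemma 2.2 and $\int_\Omega Dv\,\mathrm dx=0$ give

$$c\int_\Omega\frac\omega K\,\mathrm dx=(IDv,\omega)=(Dv,I\omega)=0.$$

Since $\omega/K>0$, we have $c=0$. Therefore $|v|_s^2=(IDv,Dv)=0$. □

Consequently $S=(\mathrm{Id}-TM)^{-1}T$ and $S^*=(\mathrm{Id}-TM^*)^{-1}T$ are bounded from $L^2(\Omega)$ to $V$. By (3.5), they give the unique solutions of

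$$A(Sg,v)=(g,v),\qquad A(v,S^*g)=(g,v)\qquad(v\in V).$$

They are adjoint in $L^2(\Omega)$, since $(Sg,\phi)=A(Sg,S^*\phi)=(g,S^*\phi)$.

### 3.3 Optimality Conditions and Smoothing Properties

The reduced cost $v\mapsto J(S((f+v)/K),v)$ is a continuous, strongly convex quadratic functional on $L^2(\Omega)$. Its gradient is

$$F(v)=\gamma v+K^{-1}S^*\big(S((f+v)/K)-y_d\big).$$

It therefore has a unique minimizer $u$ in the closed convex set $U_{\rm ad}$, characterized by $(F(u),v-u)\ge0$ for all $v\in U_{\rm ad}$. Equivalently,

$$y=S\Big(\frac{f+u}K\Big),\qquad p=S^*(y-y_d),\qquad\Big(\gamma u+\frac pK,\,v-u\Big)\ge0\quad(v\in U_{\rm ad}). \tag{3.6}$$

This is the optimality system (4.3) of [14].

The following corollary recovers the regularity in [14, Theorem 3.7]. It is not used in Section 4.

**Corollary 3.4** Under Assumption A, let $r=\alpha/2+1/2-\epsilon$ with $0<\epsilon<(\alpha-1)/2$. Then $y,p\in H^r(\Omega)$ and $u\in H^1(\Omega)$. With $C$ depending also on $\epsilon$,

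$$\|y\|_{H^r(\Omega)}\le C\|f+u\|,\qquad\|p\|_{H^r(\Omega)}+\|Du\|\le C\|y-y_d\|.$$

**Proof** Put $\theta=r-1\in(0,1/2)$. A piecewise constant function $\psi$ on the grid $h\mathbb Z$ satisfies $\|\psi(\cdot+t)-\psi\|^2\le4\min\{|t|/h,1\}\|\psi\|^2$. Integration against $|t|^{-1-2\theta}$ gives $|\psi|_{H^\theta(\Omega)}\le Ch^{-\theta}\|\psi\|$. With $z_k=T_{2^{-k}}g$, this bound, (2.4) and (3.3) yield

$$\|z_{k+1}-z_k\|_{H^r(\Omega)}\le C2^{k(r-s)}|z_{k+1}-z_k|_s\le C2^{-k\epsilon}\|g\|.$$

Summing over $k$, we find that $T:L^2(\Omega)\to H^r(\Omega)$ is bounded. Now use $y=T((f+u)/K+My)$, $p=T(y-y_d+M^*p)$, and the pointwise form $u=\max\{a,\min\{b,-p/(\gamma K)\}\}$ of the inequality in (3.6). □

If $a\le0\le b$, the last formula also gives $\|u\|\le C\|y-y_d\|$. Otherwise this bound can fail, because $y=y_d$ is possible while $0\notin U_{\rm ad}$.

## 4 Finite Element Approximation of the Control Problem

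The scheme (4.5) of [14] seeks $(y_h,p_h,u_h)\in V_h\times V_h\times U_{\rm ad}$ such that

$$\begin{cases}
A(y_h,v_h)=\big((f+u_h)/K,\,v_h\big),&v_h\in V_h,\\
A(v_h,p_h)=(y_h-y_d,\,v_h),&v_h\in V_h,\\
(\gamma u_h+p_h/K,\,v-u_h)\ge0,&v\in U_{\rm ad}.
\end{cases}\tag{4.1}$$

We first treat the two linear equations.

**Theorem 4.1** Under Assumption A, there is $h_0>0$, depending only on $\alpha$ and $K$, with the following property. For $h\le h_0$ and $g\in L^2(\Omega)$, the problems

$$A(S_hg,v_h)=(g,v_h),\qquad A(v_h,S_h^*g)=(g,v_h)\qquad(v_h\in V_h)$$

have unique solutions $S_hg,S_h^*g\in V_h$, and

$$|(S-S_h)g|_s+|(S^*-S_h^*)g|_s\le Ch^{1/2}\|g\|, \tag{4.2}$$

$$\|(S-S_h)g\|+\|(S^*-S_h^*)g\|\le Ch\|g\|. \tag{4.3}$$

In particular, $S_h,S_h^*:L^2(\Omega)\to V$ are bounded uniformly in $h\le h_0$.

**Proof** The first problem is equivalent to $(\mathrm{Id}-T_hM)S_hg=T_hg$ in $V$, since any solution of this equation lies in $V_h$. Theorem 3.2 gives $\|(T-T_h)M\|_{V\to V}\le Ch^{1/2}$. By Theorem 3.3 and the Neumann series, $\mathrm{Id}-T_hM$ has a uniformly bounded inverse for small $h$. Thus $S_hg$ exists and is unique. Subtracting $S_hg=T_h(g+MS_hg)$ from $Sg=T(g+MSg)$ gives

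$$(S-S_h)g=(\mathrm{Id}-T_hM)^{-1}(T-T_h)(g+MSg).$$

The bound for $S-S_h$ in (4.2) now follows from (3.3). The same argument with $M^*$ in place of $M$ treats $S_h^*$.

For $g,\phi\in L^2(\Omega)$, put $e=(S-S_h)g$ and $e^*=(S^*-S_h^*)\phi$. Since $A(e,v_h)=A(v_h,e^*)=0$ for $v_h\in V_h$,

$$(e,\phi)=A(e,S^*\phi)=A(e,e^*)=A(Sg,e^*)=(g,e^*).$$

By (4.2), $|A(e,e^*)|\le Ch\|g\|\,\|\phi\|$. This proves both bounds in (4.3). □

**Theorem 4.2** Under Assumption A and for $h=1/N\le h_0$, the systems (3.6) and (4.1) have unique solutions, and

$$\|y-y_h\|_{L^2(\Omega)}+\|p-p_h\|_{L^2(\Omega)}+\|u-u_h\|_{L^2(\Omega)}\le Ch,$$

$$\|y-y_h\|_{H^{\alpha/2}(\Omega)}+\|p-p_h\|_{H^{\alpha/2}(\Omega)}\le Ch^{1/2}.$$

In particular, the estimates of [14, Theorem 4.3] hold for every $\epsilon>0$.

**Proof** As in Section 3.2, $S_h^*$ is the $L^2$ adjoint of $S_h$. Define $F_h$ by replacing $S,S^*$ with $S_h,S_h^*$ in $F$. The convexity argument of Section 3.3 applies to both systems and gives their unique solvability, with $F_h(u_h)=\gamma u_h+p_h/K$. Moreover,

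$$\big(F_h(u)-F_h(u_h),u-u_h\big)=\gamma\|u-u_h\|^2+\big\|S_h\big((u-u_h)/K\big)\big\|^2.$$

The two variational inequalities give $(F_h(u_h),u-u_h)\ge0\ge(F(u),u-u_h)$. Hence

$$\gamma\|u-u_h\|^2\le\big(F_h(u)-F(u),u-u_h\big).$$

With $g=(f+u)/K$, we have

$$K\big(F(u)-F_h(u)\big)=(S^*-S_h^*)(y-y_d)+S_h^*(S-S_h)g.$$

By Theorem 4.1, the right-hand side is $O(h)$ in $L^2(\Omega)$, and so $\|u-u_h\|\le Ch$. Finally,

$$y-y_h=(S-S_h)g+S_h\big((u-u_h)/K\big),\qquad p-p_h=(S^*-S_h^*)(y-y_d)+S_h^*(y-y_h).$$

Applying Theorem 4.1 to the first identity and then to the second bounds both errors by $Ch$ in $L^2(\Omega)$ and by $Ch^{1/2}$ in $V$. □
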